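# A DEGREE LOWER BOUND FOR SOLVING P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS AS LIFTED LINEAR OR SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For several classes of matrices, Mangasarian solved the linear complementarity problem by minimizing a linear cost over its feasible set. We ask whether this method reaches all P-matrices once the linear program is strengthened by products of its constraints and by semidefinite conditions. For every $k\ge2$ we construct a rational P-matrix of order $O(k^{31})$ whose sum-of-squares relaxation of degree $k$ is not exact for any cost polynomial $f(x,q)$ of degree at most $k$. That is, for some right-hand side $q$ the relaxation has a point which gives a wrong $x$ and costs no more than the solution. The coefficients of $f$ may depend on the matrix in any way. Thus P-matrices of order $n$ can require degree $\Omega(n^{1/31})$, whereas degree one suffices for those that are hidden Z-matrices and degree two for positive definite ones. We also obtain a lower bound for lists of cost vectors and a polynomial degree lower bound for simple stochastic games. No complexity hypothesis is used.

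## 1. INTRODUCTION

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $x$ with

$$w=Mx+q\ge 0,\qquad x\ge 0,\qquad x^Tw=0. \tag{1}$$

Mangasarian [11,12,13] studied when it can be replaced by the linear program

$$\text{minimize } p^Tx \quad\text{subject to}\quad Mx+q\ge0,\ x\ge0. \tag{2}$$

He showed in [12] that a suitable $p$ exists whenever (1) is solvable, but that the conditions on $p$ are bilinear. For the matrices now called hidden Z-matrices, one $p$ serves every feasible $q$.

The natural target for this method is the class of P-matrices, those with positive principal minors. For these, (1) has exactly one solution $\bar x=\bar x(q)$ for every $q$ [2]. No polynomial algorithm is known, and the bounds for interior point methods depend on a condition measure that can be exponentially large [4,10]. Program (2) with a fixed $p$ already fails in order three. One can, however, multiply the constraints together and treat monomials as new variables. This gives the linear programs of the reformulation-linearization technique [16] and, with semidefinite conditions added, the sum-of-squares relaxations [9]. Finite convergence of such schemes for (1) is studied in [8,16]. Degree two already handles every positive definite matrix. It is therefore reasonable to hope that a low degree, together with a well chosen cost, handles every P-matrix.

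Our main result (Theorem 2) is that degree $\Omega(n^{1/31})$ can be necessary. The relaxation then has $2^{\Omega(n^{1/31})}$ monomial variables. The cost may be any polynomial in $x$ and $q$ within the degree bound, so it covers cost vectors $p(q)$ that vary polynomially with $q$.

We know of no earlier lower bound for P-matrices that grows with $n$. The usual way to prove such bounds is to encode an NP-hard problem, but the P-matrix problem is not NP-hard unless NP = co-NP [14]. Our proof borrows several tools:

- Grigoriev's extension of averages over 0–1 vectors to impossible values of their sum [6];
- Potechin's idea, from the ordering principle, of concealing a count equal to $-1$ among many legitimate counts [15];
- interpolation at the squares, as in [17], and the decomposition of [3];
- the passage from games to P-matrices [5,7].

Section 2 defines the relaxations and constructs a functional under which nonnegative quantities appear to have a negative minimum. Section 3 uses it to produce a false solution of a P-matrix problem (Theorem 1), and then couples copies of that problem so that no cost excludes all false solutions (Theorem 2). Section 4 treats lists of cost vectors and stochastic games, and collects the bounds in Table 1. Section 5 has two small examples.

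The vector of ones is $e$ and the $j$-th unit vector is $e_j$. We write $(a)_j=a(a-1)\cdots(a-j+1)$. Degree means total degree. For a P-matrix $M$, we call $q$ *normalized* if the solution of (1) satisfies $\bar x,\bar w\le e$. Any $q$ can be normalized by positive scaling.

## 2. PRELIMINARIES

For normalized $q$, problem (1) can be written with 0–1 variables $z_i$ as

$$w-Mx-q=0,\quad x_iw_i=0,\quad z_i^2-z_i=0,\quad x_i(1-z_i)=0,\quad w_iz_i=0, \tag{3a}$$

$$x_i\ge0,\quad w_i\ge0,\quad z_i-x_i\ge0,\quad 1-z_i-w_i\ge0. \tag{3b}$$

A *pseudo-solution of degree $k$* is a linear functional $\mathcal L$ on the polynomials in $(x,w,z)$ of degree at most $k$ with the following properties, each required within that degree:

- $\mathcal L(1)=1$;
- $\mathcal L$ vanishes on all multiples of the left sides of (3a);
- $\mathcal L(g_1\cdots g_s\,\varphi^2)\ge0$ for every polynomial $\varphi$ and all left sides $g_1,\dots,g_s$ of (3b), $s\ge0$.

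Minimizing $\mathcal L(f)$ over pseudo-solutions is a semidefinite program. Keeping only $\varphi=1$ gives the lifted linear program. This restriction, like dropping $z$ or the upper bounds, weakens the relaxation, so our lower bounds apply to all these variants.

Let $f(x,q)$ be a polynomial of degree at most $k$. We call it *exact for $(M,q)$ at degree $k$* if

$$\mathcal L(f(x,q))\le f(\bar x,q)\quad\Longrightarrow\quad \mathcal L(x)=\bar x \tag{4}$$

for every pseudo-solution of degree $k$. If $f$ is linear in $x$, this says that every optimal point of the relaxation yields the solution of (1), as in [12]. For general $f$, (4) holds whenever the relaxation has optimal value $f(\bar x,q)$ and every optimal point yields $\bar x$.

**Proposition 1** Let $M$ be a P-matrix and let $q$ be normalized.

(a) Suppose $MZ_1=Z_2$ and $r^TZ_1+s^TZ_2>0$, where $r,s\ge0$ and $Z_1,Z_2$ have nonpositive off-diagonal entries. Then $(r+M^Ts)^Tx$ is exact at degree 1.

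(b) If $M$ is positive definite, the zero cost is exact at degree 2.

(c) The zero cost is always exact at degree $n+1$.

**Proof** Part (a) follows from [11, Theorem 1], because $\mathcal L(x)$ is feasible for (2). For (b), there is $\lambda>0$ with

$$\lambda\|\mathcal L(x)-\bar x\|^2\le \mathcal L\big((x-\bar x)^T(w-\bar w)\big)=-\bar w^T\mathcal L(x)-\bar x^T\mathcal L(w)\le0.$$

For (c), let $\pi_\alpha=\prod_{i\in\alpha}z_i\prod_{i\notin\alpha}(1-z_i)$. The numbers $\mathcal L(\pi_\alpha)$ are nonnegative and sum to 1. By (3a), the nonnegative vector $\mathcal L(\pi_\alpha\cdot(x,w))$ is $\mathcal L(\pi_\alpha)$ times the complementary basic solution belonging to $\alpha$. So only bases that give $\bar x$ have positive weight. □

**Remark 1** Two operations will be used freely. Multiplying $x,w,q$ by a number in $(0,1]$ preserves pseudo-solutions. We may also adjoin variables with fixed complementary values in $[0,1]$ and a matching $z$, provided the linear equations still hold.

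Fix an integer $h\ge2$ and put

$$m=9h^4,\qquad \ell=54h^7,\qquad K=55h^7.$$

**Lemma 1** A real univariate polynomial $\varphi$ of degree less than $h$ satisfies $|\varphi(0)|\le2\sum_{i=1}^h|\varphi(i^2)|$.

**Proof** The polynomial $i\mapsto\varphi(i^2)$ has degree less than $2h$. Hence $\sum_{i=-h}^h(-1)^i\binom{2h}{h+i}\varphi(i^2)=0$. The central binomial coefficient is the largest. □

We work with $m$ *chains*. Chain $c$ has a state $(\sigma_c,y_c)$ of one of two kinds:

- *regular*: $\sigma_c\in\{0,\dots,h^2-1\}$ and $y_c\in\{0,1\}^\ell$;
- *deficient*: $\sigma_c=-1$ and $y_c=e_J$ for some $J$.

A choice of states for all chains is *admissible* if $\sum_c\sigma_c\le-1$. A *block* is a pair $\beta=(c,j)$ with $0\le j\le\ell$. Define the affine functions

$$s_{cj}=\sigma_c+\sum_{i>j}y_{ci},\qquad d_{c0}=s_{c0},\qquad d_{cj}=s_{cj}+1-y_{cj}\quad(j\ge1). \tag{5}$$

Then $s_{cj}=\min(d_{c0},\dots,d_{cj})$ and $s_{c\ell}=\sigma_c$. Every $d_\beta$ lies in $\{0,\dots,K\}$, except that $d_{cJ}=-1$ in the deficient state $(-1,e_J)$.

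Let $\delta$ be the uniform measure on deficient states. Define a probability measure $\rho$ on regular states as follows. Draw $a,b$ independently and uniformly from $\{1,\dots,h\}$. Put $\sigma=a^2-1$, and let the entries of $y$ be independent with mean $b^2/h^2$.

Finally define a probability measure $\mu$. Draw $N$ uniformly from $\{4h^2,\dots,8h^2\}$ and choose $N$ chains uniformly. Give these independent states from $\rho$, and give the others independent states from $\delta$.

With $N$ regular chains we have $\sum\sigma_c\le Nh^2-m$. So every choice with at most $8h^2+h$ regular chains is admissible.

**Lemma 2** Let $I$ be a set of fewer than $h$ blocks. Let $P(\sigma,y)$ have degree less than $h$ and be nonnegative at every admissible choice with $d_\beta\ge0$ for all $\beta\in I$. Then $\int P\,d\mu\ge0$.

**Proof** We first show that any polynomial $Q$ of degree less than $h$ in the state of one chain satisfies

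$$|Q(-1,e_J)|\le4h^4\int|Q|\,d\rho. \tag{6}$$

Lemma 1 gives $|Q(-1,e_J)|\le2\sum_a|Q(a^2-1,e_J)|$. Fix $\sigma$, and let $\varphi(\lambda)$ be the mean of $Q(\sigma,y)$ when $y_J=1$ and the other entries are independent with mean $\lambda$. This is a polynomial of degree less than $h$, so

$$|Q(\sigma,e_J)|=|\varphi(0)|\le2\sum_b|\varphi(b^2/h^2)|.$$

Under $\rho$, given $a$ and $b$, the event $y_J=1$ has probability at least $h^{-2}$. Each pair $(a,b)$ has probability $h^{-2}$. This proves (6).

Let $\Gamma$ be the set of chains containing a block of $I$, and let $r=|\Gamma|$. For $c\in\Gamma$ split $\delta=\delta_c^++\delta_c^-$, where $\delta_c^-$ is the part on which the negative block lies in $I$. Its mass is at most $n_c/\ell$, where $n_c$ counts the blocks of $I$ in chain $c$. Given $N$, the regular chains in $\Gamma$ form a prescribed set of size $a$ with probability

$$\pi_a(N)=(N)_a(m-N)_{r-a}/(m)_r.$$

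Let $F(\zeta,N')$ be the mean of $P$ when the chains of $\Gamma$ have states $\zeta$ and exactly $N'$ of the other chains, chosen uniformly, are regular. It has degree less than $h$ in $\zeta$. It is also a polynomial of degree less than $h$ in $N'$, since a monomial involves fewer than $h$ chains and the probability that these have prescribed kinds has the form just displayed.

For disjoint $A,D\subseteq\Gamma$ put

$$T_{A,D}(N)=\pi_{|A|}(N)\int F(\zeta,N-|A|),$$

where the integral uses $\rho$ on $A$, $\delta_c^-$ on $D$, and $\delta_c^+$ on the rest of $\Gamma$. Then

$$(4h^2+1)\int P\,d\mu=\sum_{N=4h^2}^{8h^2}\ \sum_{A,D}T_{A,D}(N). \tag{7}$$

Each $T_{A,\emptyset}$ is a polynomial of degree less than $2h$. By hypothesis it is nonnegative at the integers from $4h^2$ to $8h^2+h$. Write $S_A=\sum_{N=4h^2}^{8h^2}T_{A,\emptyset}(N)$.

Lemma 1, with $2h$ in place of $h$, gives

$$|T_{A,\emptyset}(N+1)|\le2\sum_{i=1}^{2h}|T_{A,\emptyset}(N+1-i^2)|.$$

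Hence each of the next $h$ extensions of the sum $S_A$ by one term at most triples it.

Let $a=|A|$ and $b=|D|$. Apply (6) to each chain of $D$ in turn, and note that

$$\frac{\pi_a(N)}{\pi_{a+b}(N+b)}=\frac{(m-N)_b}{(N+b)_b}\le(9h^2/4)^b.$$

We obtain

$$|T_{A,D}(N)|\le\prod_{c\in D}\frac{9h^6n_c}{\ell}\cdot T_{A\cup D,\emptyset}(N+b).$$

Summing over $N$ gives $\sum_N|T_{A,D}(N)|\le S_{A\cup D}\prod_{c\in D}\theta_c$, where $\theta_c=27h^6n_c/\ell$. Since $\sum\theta_c\le\frac12$, we have $\prod(1+\theta_c)-1<1$. The terms of (7) with $D\ne\emptyset$ therefore have total modulus at most $\sum_AS_A$, which is the sum of the other terms. □

Now give each block $\beta$ its own $K$ variables $t_\alpha$, $\alpha\in\beta$. They are meant to be 0–1 variables, of which exactly $d_\beta$ are zero. For a polynomial in $(\sigma,y,t)$ of degree less than $h$, define $E_d$ by first reducing with $t_\alpha^2=t_\alpha$. Then replace each monomial in $t$ that has $a_\beta$ variables from block $\beta$ by

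$$\prod_\beta (K-d_\beta)_{a_\beta}/(K)_{a_\beta}.$$

The result is a polynomial in $(\sigma,y)$ of no greater degree. If the blocks involved have $d_\beta\in\{0,\dots,K\}$, then $E_d$ is the average over the intended 0–1 vectors. Put $\mathcal E(\varphi)=\int E_d(\varphi)\,d\mu$.

**Lemma 3** On polynomials of degree less than $h$:

(a) $\mathcal E$ vanishes on multiples of $t_\alpha^2-t_\alpha$, of $y_{cj}^2-y_{cj}$, and of $\sum_{\alpha\in\beta}t_\alpha-K+d_\beta$.

(b) $\mathcal E(u\varphi^2)\ge0$ whenever $u(\sigma,y)$ is nonnegative at all admissible choices.

**Proof** In (a) only the last relation needs checking. It holds already for $E_d$, by the following identity with $\nu=K-d_\beta$ and $a<K$:

$$a\frac{(\nu)_a}{(K)_a}+(K-a)\frac{(\nu)_{a+1}}{(K)_{a+1}}=\nu\frac{(\nu)_a}{(K)_a}.$$

For (b), take $\varphi$ multilinear in $t$. Let $\Pi_\beta$ average over the permutations of the variables of block $\beta$. These are commuting projections, so $\varphi=\sum_I\varphi_I$ with

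$$\varphi_I=\prod_{\beta\in I}(1-\Pi_\beta)\prod_{\beta\notin I}\Pi_\beta\ \varphi.$$

We have $\deg\varphi_I\le\deg\varphi$, and $\varphi_I=0$ when $|I|>\deg\varphi$.

If $\beta\in I\setminus I'$, the invariance of $E_d$ under permutations gives $E_d(\varphi_I\varphi_{I'})=E_d((\Pi_\beta\varphi_I)\varphi_{I'})=0$. Thus

$$\mathcal E(u\varphi^2)=\sum_I\int u\,E_d(\varphi_I^2)\,d\mu.$$

The polynomial $\varphi_I$ is symmetric in each block outside $I$. Modulo $t_\alpha^2=t_\alpha$, and without increase of degree, it depends on such a block only through the sum of its variables. Under $E_d$ that sum may be replaced by $K-d_\beta$, even when $d_\beta=-1$. Consequently $E_d(\varphi_I^2)$ is an average of real squares whenever $d_\beta\ge0$ for all $\beta\in I$. Lemma 2 now applies to each term. □

## 3. PRINCIPAL RESULTS

We first show that a relaxation of high degree can fail to recognize a unique solution.

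**Theorem 1** For every $k\ge2$ one can construct, in time polynomial in $k$, a rational P-matrix $M_0$ of order $n_0=O(k^{29})$ and a normalized $q_0$ with the following properties. The solution has $\bar x_1=1$, but some pseudo-solution of degree $k$ vanishes on all multiples of $x_1$.

**Proof** Take $h=4k+1$ and $\gamma=mK/(mK+1)$. Let $i$ range over the indices $\alpha$ of all blocks and one further index $0$. Write $\bar t_\beta=K^{-1}\sum_{\alpha\in\beta}t_\alpha$. Consider the following equations in real unknowns:

$$t_i=\min\Big\{1,\ \frac\gamma m\sum_cv_{ic\ell}\Big\}, \tag{8a}$$

$$g_{i\beta}=\min\{t_i,\ \bar t_\beta\}, \tag{8b}$$

$$v_{icj}=\max\{v_{i,c,j-1},\ g_{i,(c,j)}\}\qquad(1\le j\le\ell). \tag{8c}$$

Here $v_{ic0}$ stands for $g_{i,(c,0)}$. There are $O(m^2\ell^2K)=O(k^{29})$ unknowns. We collect them in a vector $V$, with $t_0$ first.

Write the first arguments in (8) as $PV+a$ and the second arguments as $QV$. Let $E$ be diagonal, with entry $1$ for a maximum and $-1$ for a minimum. Put

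$$x=E\big((I-P)V-a\big),\qquad w=E(I-Q)V. \tag{9}$$

Then (8) says that $x$ and $w$ are nonnegative and complementary.

For an index set $S$, let $P_S$ have the rows of $Q$ in $S$ and the rows of $P$ elsewhere. It is nonnegative with row sums at most 1. Every cycle of its graph passes through a row of type (8a), whose sum is at most $\gamma<1$. So its spectral radius is less than 1, and $\det(I-P_S)>0$.

Eliminating $V$ from (9) gives $w=M_0x+q_0$ with $M_0=E(I-Q)(I-P)^{-1}E$. The principal minor of $M_0$ on $S$ is $\det(I-P_S)/\det(I-P)$, so $M_0$ is a P-matrix. The vector $V=0$ solves (8). It gives $\bar x=a$ and $\bar w=0$, so $q_0$ is normalized and $\bar x_1=1$.

For the pseudo-solution, regard the $t_\alpha$ as the variables of Lemma 3 and substitute

$$t_0=1,\qquad g_{i\beta}=t_i\bar t_\beta,\qquad v_{icj}=t_i(1-s_{cj}/K). \tag{10}$$

Let $u=(-1-\sum_c\sigma_c)/(mK+1)$, which lies in $[0,1]$ at admissible choices. Replace $x,w,z$ by the following polynomials of degree at most two.

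| Equation | $x$ | $w$ | $z$ |
|---|---|---|---|
| (8a) | $1-t_i$ | $t_iu$ | $1-t_i$ |
| (8b) | $t_i(1-\bar t_\beta)$ | $(1-t_i)\bar t_\beta$ | $t_i$ |
| (8c) | $t_iy_{cj}/K$ | $t_i(1-y_{cj})/K$ | $y_{cj}$ |

Define $\mathcal L$ by making this replacement and applying $\mathcal E$.

By (5) and (10), the entries for $x$ and $w$ agree with (9) up to linear combinations of the polynomials $t_i(\bar t_\beta-1+d_\beta/K)$. Hence Lemma 3(a) shows that $\mathcal L$ vanishes on multiples of $w-M_0x-q_0$. The other equations of (3a) follow from $t_i^2=t_i$ and $y_{cj}^2=y_{cj}$.

Call $t_\alpha$, $1-t_\alpha$, $y_{cj}$ and $1-y_{cj}$ *literals*. By the table, each left side of (3b) becomes a nonnegative combination of products of at most two factors, each a literal, $u$ or $1-u$. So an expression $g_1\cdots g_s\varphi^2$ of degree at most $k$ becomes a nonnegative combination of terms $U\pi\tilde\varphi^2$. Here $\pi$ is a product of literals and $U$ is a product of factors $u$ and $1-u$. By Lemma 3,

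$$\mathcal E(U\pi\tilde\varphi^2)=\mathcal E\big(U(\pi\tilde\varphi)^2\big)\ge0,$$

since the degrees are at most $4k<h$. Finally, $x_1$ is replaced by $1-t_0=0$. □

A cost could exclude this one false solution by penalizing it. The next theorem removes that possibility.

**Theorem 2** For every $k\ge2$ one can construct, in time polynomial in $k$, a rational P-matrix $M$ of order $n=O(k^{31})$ with the following property. For every real polynomial $f(x,q)$ of degree at most $k$, there are a normalized $q$ and a pseudo-solution $\mathcal L$ of degree $k$ with

$$\mathcal L(x)\ne\bar x,\qquad \mathcal L(f(x,q))\le f(\bar x,q). \tag{11}$$

The inequality can be made strict unless $q\mapsto f(\bar x(q),q)$ is a polynomial.

The idea is to place copies of $M_0$ on a ring of amplifiers. A small false solution in one copy then moves the later copies by a large amount, in either direction. A cost of low degree cannot defend every place on the ring.

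We first give the construction. Let $G=M_0\oplus M_0$, and let $(x^0,w^0)$ solve its problem with right-hand side $(q_0,q_0)$. Put $o=e_1-e_{n_0+1}$, so that $o^Tx^0=0$. Using Theorem 1 in one copy and the true solution in the other gives pseudo-solutions $\mathcal L^+$ and $\mathcal L^-$. The functional $\mathcal L^\pm$ vanishes on all multiples of $o^Tx\mp1$.

Choose $b$ so that every complementary basic solution of $w=Gx+b$ has all its basic variables nonzero. Choose an integer $H$ exceeding the modulus of every number

$$\tau_S=o_S^TG_{SS}^{-1}b_S\qquad(\tau_\emptyset=0).$$

Both can be computed with polynomial bit length. Indeed, for $b=(\lambda,\lambda^2,\dots,\lambda^{2n_0})$ each basic variable is a nonzero polynomial in $\lambda$. Cramer's rule and Cauchy's root bound give a suitable integer $\lambda$, and Cramer's rule then gives $H$.

Let $T=k^2+k+1$, which is odd. For $i$ modulo $T$, *stage* $i$ consists of complementary vectors $x^i,w^i\in R^{2n_0}$ and complementary scalars $\xi_i,\omega_i$. The matrix $M$ is defined by

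$$\begin{aligned}w^i&=Gx^i+\Lambda b\,\xi_{i-1}+q^i,\\ \omega_i&=\xi_i+o^Tx^i+\Lambda H\xi_{i-1}+\kappa_i.\end{aligned} \tag{12}$$

The vector $x$ of (1) consists of all $x^i$ and $\xi_i$, and $q$ consists of all $q^i$ and $\kappa_i$. The order is $n=T(2n_0+1)$. The number $\Lambda>1$ is chosen below.

This is a P-matrix. In a principal submatrix, eliminate the variables of each $x^i$. The Schur complement is a principal submatrix of a $T\times T$ matrix with unit diagonal, positive entries $\L(H-\tau_{S_i})$ in the positions $(i,i-1)$, and zeros elsewhere. Its determinant is 1 if it is a proper submatrix. Otherwise it is 1 plus the product of those entries, because $T$ is odd.

The *open system* is (12) for $i=1,\dots,T-1$, with $\Lambda=1$ and $\xi_0=0$. Its matrix is a P-matrix for the same reason. A *state* is a nonnegative complementary vector $Z$ of its variables with $\xi_{T-1}=0$. A state determines a right-hand side $q(Z)$. Let $\eta$ be the right-hand side with $q^1=b$, $\kappa_1=H$ and all other entries zero.

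Call a polynomial *reduced* if each of its monomials contains some $\xi_i$ or some component of an $x^i$, and none contains a complementary pair. Write $\|\varphi\|$ for the largest modulus of a coefficient of $\varphi$.

**Lemma 4** One can compute integers $U,C\ge2$, of bit length polynomial in $k$, such that the following holds. Let $\varphi$ be a reduced polynomial of degree at most $k$ in the variables of the open system, not containing $\xi_{T-1}$, with $\|\varphi\|=1$. Then there are states $Z,Z'$ with entries at most $U$ such that

$$q(Z')-q(Z)=\pm\eta,\qquad \varphi(Z')\le\varphi(Z)-1/C.$$

**Proof** Consider the complementary bases $\alpha$ in which $\omega_{T-1}$ is basic. Let $Z_\alpha(q)$ be the basic solution, which is linear in $q$, and put $\varphi_\alpha(q)=\varphi(Z_\alpha(q))$. Write $\Delta\psi(q)=\psi(q+\eta)-\psi(q)$.

Let the integer $R$ bound the moduli of all entries of all $Z_\alpha(\eta)$, and set $U=2R+2$. Let $\varepsilon$ be the maximum of $|\varphi(Z')-\varphi(Z)|$ over states with entries at most $U$ and $q(Z')-q(Z)=\eta$.

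The constants $C_1,C_2,C_3$ below come from Lagrange interpolation on grids with $k+1$ points per coordinate and from invertible affine substitutions of polynomial bit length. Each is therefore at most $2^{\operatorname{poly}(k)}$, with a computable polynomial.

If the basic variables of $Z_\alpha(q)$ lie in $[R,R+1]$, then $Z_\alpha(q)$ and $Z_\alpha(q+\eta)$ are such a pair of states. Interpolation on this box gives $\|\Delta\varphi_\alpha\|\le C_1\varepsilon$.

Call $\alpha$ and $\alpha'$ *linked* if one arises from the other by exchanging a basic variable for its complement, and that variable is nonzero in the basic solution for $\eta$. Then $\psi=\varphi_\alpha-\varphi_{\alpha'}$ vanishes on the hyperplane where that variable is zero, and $\eta$ is transverse to this hyperplane. For $q$ on it,

$$\psi(q+j\eta)=\sum_{i=0}^{j-1}\Delta\psi(q+i\eta),\qquad j=0,\dots,k.$$

Interpolation gives $\|\varphi_\alpha-\varphi_{\alpha'}\|\le C_2\varepsilon$.

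Every basis is joined by at most $n$ links to the basis whose basic variables are $\xi_1,\dots,\xi_{T-2},\omega_{T-1}$ and all the $w^i$. To see this, note that the right-hand side $\eta$ has the same effect as $\xi_0=1$. Suppose $\xi_1,\dots,\xi_{i-1}$ are basic. Then in $Z_\alpha(\eta)$,

$$\xi_{i-1}=\pm\prod_{j<i}(H-\tau_{S_j})\ne0.$$

If $\omega_i$ is basic, its value is $(H-\tau_{S_i})\xi_{i-1}\ne0$. So we can make $\xi_1,\dots,\xi_{T-2}$ basic in this order. After that, each $G$ receives a nonzero multiple of $b$. By the choice of $b$, all exchanges between $x^i$ and $w^i$ are then links.

Since $\varphi$ is reduced, $\varphi_\alpha=0$ for the basis consisting of all $w^i$ and $\omega_i$. Hence $\|\varphi_\alpha\|\le2nC_2\varepsilon$ for every $\alpha$. Each monomial of $\varphi$ involves only basic variables of some $\alpha$. Changing back from $q$ to these variables gives $1=\|\varphi\|\le C_3\varepsilon$. Take $C\ge C_3$, and interchange $Z$ and $Z'$ if necessary. □

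**Proof of Theorem 2** The constants of Lemma 4 do not depend on $\Lambda$. Put

$$\Lambda=3C(2n+1)^kU^k.$$

Let $F(x,w)$ be obtained from $f(x,w-Mx)-f(0,w-Mx)$ by deleting the monomials that contain a complementary pair. It is reduced. Every pseudo-solution, including evaluation at the true solution, satisfies

$$\mathcal L(f(x,q))=f(0,q)+\mathcal L(F). \tag{13}$$

We next describe the right-hand sides to be used. Fix a stage $j$, and identify stages $j+1,\dots,j+T-1$ with those of the open system. Let $Z,Z'$ be states with entries at most $U$ and $q(Z')-q(Z)=\pm\eta$. Form two objects:

- a point with $(x^j,w^j,\xi_j,\omega_j)=(x^0,w^0,1,0)$ and with $Z$ in the other stages;
- a functional given by $\mathcal L^\mp$ on $(x^j,w^j)$, with $\xi_j=1\pm1$, $\omega_j=0$, and with $Z'$ in the other stages.

In both, multiply the variables of stage $j+s$ by $\Lambda^{s-T}$, for $0\le s<T$. All values are then at most 1.

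Define $q$ so that the scaled point satisfies (12). This point is the unique solution, and $q$ is normalized. The scaled functional $\mathcal L$ satisfies the same equations. In stage $j$ this holds because $\xi_{j-1}=0$ and the changes in $\xi_j$ and $o^Tx^j$ cancel. In the other stages the scaling turns (12) into the open system with $\xi_j\eta$ added to its right-hand side. So $\mathcal L$ is a pseudo-solution of degree $k$, and $\mathcal L(x)\ne\bar x$.

If $F=0$, then $f(\bar x(q),q)=f(0,q)$ is a polynomial, and by (13) any such choice gives (11). Assume now that $F\ne0$.

Consider a term of $F$ with coefficient $\chi$ and degree $a_i$ in stage $i$. Define its *weight at $j$* by

$$W_j=|\chi|\prod_{s=0}^{T-1}\Lambda^{(s-T)a_{j+s}}.$$

Call the term *visible at $j$* if it does not contain $\xi_{j-1}$. Directly from the definition,

$$W_{j+1}=W_j\,\Lambda^{Ta_j-\sum_ia_i}. \tag{14}$$

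A term contains at most $k$ of the $\xi_i$. For any $j$, it is therefore visible at $j+s$ for some $1\le s\le k+1$.

Choose $j$ and a term visible at $j$ so that $W_j$ is as large as possible. Multiplying $f$ by a positive number, assume this maximum is 1. Take any term with $a_j\ge1$, and choose $s$ for it as above. By (14),

$$1\ge W_{j+s}\ge W_j\Lambda^{T-k(k+1)}=\Lambda W_j.$$

So every term involving stage $j$ has weight at most $1/\Lambda$ at $j$.

Let $\varphi$ be the sum of the terms that are visible at $j$ and do not involve stage $j$, written in the unscaled variables. It is reduced, and it contains the maximal term, so $\|\varphi\|=1$. Choose $Z,Z'$ by Lemma 4, and form $q$ and $\mathcal L$ as above.

Terms that are not visible vanish both at the solution and under $\mathcal L$. There are at most $(2n+1)^k$ terms involving stage $j$. Each has modulus at most $U^k/\Lambda$, both at the solution and under $\mathcal L$. Here we use that $\mathcal L^\pm$ takes values in $[0,1]$ on monomials in $(x,w)$, which follows from (3b) by telescoping. Therefore

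$$\mathcal L(F)-F(\bar x,\bar w)\le-\frac1C+\frac{2(2n+1)^kU^k}{\Lambda}=-\frac1{3C}<0.$$

With (13), this gives the strict form of (11). □

**Remark 2** We have not optimized the exponents, and a gap remains between Theorem 2 and Proposition 1(c). The theorem concerns the relaxations of Section 2, exactness in the sense of (4), and costs that do not involve $z$. It does not bound the running time of arbitrary algorithms or the size of arbitrary reformulations.

## 4. EXTENSIONS AND SPECIAL CASES

Instead of a polynomial rule for the cost vector, one might prepare a list of cost vectors for $M$ and choose among them after seeing $q$.

**Corollary 1** For every $k\ge2$ there is a rational P-matrix of order $O(k^{63})$ with the following property. If a list of vectors $p$ contains, for each normalized $q$, one whose cost $p^Tx$ is exact at degree $k$, then the list has at least $\exp(k)$ members.

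**Proof** Take $M$ from Theorem 2. Let $\mathcal D$ be the set of nonzero vectors $\mathcal L(x)-\bar x(q)$, over all normalized $q$ and all pseudo-solutions of degree $k$. For $p\ne0$ the polynomial $F=p^Tx$ is nonzero. So the proof above gives some $d\in\mathcal D$ with $p^Td<0$.

By separation, $0$ lies in the convex hull of $\mathcal D$. By Carathéodory's theorem it is a convex combination of $n+1$ members of $\mathcal D$, with repetitions allowed. Every $p$ is then inexact for at least one of the $n+1$ corresponding right-hand sides.

Take the direct sum of $k(n+1)$ copies of $M$. In each copy choose one of these right-hand sides, independently and uniformly. By Remark 1, a cost vector is inexact for the sum if it is inexact in one copy. So a fixed cost vector is exact with probability at most

$$\Big(1-\frac1{n+1}\Big)^{k(n+1)}\le\exp(-k).\qquad\square$$

Theorem 1 also applies to stopping simple stochastic games [1], with rational transition probabilities. The values of such a game are the unique solution of its optimality equations. Write each maximum or minimum equation as a complementary pair, as in (9), subject to (3). Include the linear equations of the chance vertices, and add to (3b) the bounds 0 and 1 on every value.

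**Corollary 2** For every $k\ge2$ there is such a game with $O(k^{29})$ vertices in which every vertex has value 0, but a pseudo-solution of degree $k$ gives some vertex a value greater than $1-1/k$.

**Proof** Replace the constant 1 in (8a) by $\theta=K/(K+1)$. The equations now describe a stopping game. The averages, the factor $\gamma$ and the constant $\theta$ are realized by chance vertices. All values are 0, apart from the target and the chance vertex realizing $\theta$; we regard these two together as a terminal payoff $\theta$.

Multiply the substitution (10) by $\theta$. At admissible choices $0\le\theta(1-s_{cj}/K)\le1$. So each added bound becomes a sum of terms $U\pi$ of degree at most two, where $\pi$ is a product of literals and $U(\sigma,y)$ is nonnegative at admissible choices. The proof of Theorem 1 applies unchanged, and $t_0$ receives the value $\theta$. □

**TABLE 1** (all matrices are P-matrices of order $n$, and $q$ is normalized)

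| Matrix | Cost | Degree of relaxation | Result |
|---|---|---|---|
| Hidden Z | $(r+M^Ts)^Tx$ | 1 | exact for all $q$ [11] |
| Positive definite | 0 | 2 | exact for all $q$ |
| Arbitrary | 0 | $n+1$ | exact for all $q$ |
| Theorem 1 | 0 | $k=\Omega(n^{1/29})$ | inexact for $q_0$ |
| Theorem 2 | any $f(x,q)$ of degree $\le k$ | $k=\Omega(n^{1/31})$ | inexact for some $q$ |
| Corollary 1 | fewer than $\exp(k)$ vectors $p$ | $k=\Omega(n^{1/63})$ | all inexact for a common $q$ |

## 5. NUMERICAL EXAMPLES

The matrices above are too large to display, but each of the two mechanisms appears in a small case.

**Example 1** The simplest ring is

$$M=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix}.$$

Suppose one vector $p$ makes (2) solve (1) for all $q$. For $q=0$ the solution is 0 and every $e_i$ is feasible, so $p>0$. For $q=-e_2$ the solution is $e_2$ and $e_1$ is feasible, so $p_2<p_1$. Cyclic symmetry gives $p_1<p_3<p_2<p_1$, a contradiction.

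This matrix is positive definite, so degree two repairs the failure. In (12), the copies of $M_0$ keep a similar cyclic contradiction in force up to degree $k$.

**Example 2** Take one chain with $\ell=3$, in the deficient state $\sigma=-1$, $y=(0,1,0)$. Then (5) gives

$$d=(0,1,-1,0),\qquad s=(0,0,-1,-1).$$

In any state, the nonnegativity of all $d_j$ forces $\sigma\ge0$ through the identity

$$\sigma=y_3d_3+(1-y_3)y_2d_2+(1-y_3)(1-y_2)y_1d_1+(1-y_3)(1-y_2)(1-y_1)d_0.$$

For general $\ell$ this identity has degree $\ell+1$. For the long chains of Section 2, Lemma 3 shows that no sum-of-squares certificate of degree less than $h$ can replace it. The functional $\mathcal E$ treats every $d_\beta$ as a count of zeros and still gives $\sum_c\sigma_c$ a negative value.
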